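# Assigning Time-Invariant Linear Sensors to Kinematic Targets: A Constant-Factor Approximation of the Kalman Prediction Error in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to assign teams of sensors to targets over a finite horizon so as to minimize the total mean squared one-step prediction error of the targets' Kalman filters. Each sensor serves at most one target per step. The sensors are linear, time-invariant and have independent Gaussian noise, but are otherwise arbitrary. The targets move in $\mathbb R^d$ under a white-noise kinematic model of order $r$, such as a random walk ($r=1$) or nearly constant velocity ($r=2$). For fixed $d$ and $r$, we give a randomized constant-factor approximation algorithm that runs in time polynomial in the input size and the horizon. For fixed $r$, the ratio is $O(d^{2r-1})$ if the initial states are known. It is $O(d^{2r})$ under independent Gaussian priors on the initial position and its derivatives. The first ratio is optimal up to a factor depending only on $r$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. No assumption is made on submodularity, on conditioning, or on what a single sensor can observe.

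## I. Introduction

Deciding which sensors should attend to which target is a basic problem in multi-target tracking [1]–[4]. It is hardest when the sensors are complementary. A range sensor, for instance, measures a target along one direction only, so its worth depends on which other sensors look at that target, and when.

Zhou and Tokekar [1] score a team of sensors by a measure of its observability matrix and maximize the total score at each step. They obtain a $1/2$-approximation for monotone submodular scores, and a $1/3$-approximation for arbitrary scores when the teams are pairs. Later work treats mobile and heterogeneous robots [3], [4]. The score stands in for the quantity that the simulations in [1] report: the error of the filter over time. Those simulations also show that a good total score can leave a target with too few sensors to be tracked.

We ask whether the filter error itself can be approximated. The answer is yes for kinematic targets in fixed dimension, provided the measurement model is held fixed over the planning horizon. The ratio does not depend on the numbers of sensors and targets, the horizon, the team sizes, the noise levels or the geometry. For known initial states, we also determine how the best possible ratio grows with the dimension.

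Scheduling Kalman filters has a long history. Le Ny, Feron and Dahleh [5] solve a continuous-time problem with many sensors and targets by switching arbitrarily fast. They leave aside the discrete-time problem, noting that outside a symmetric case the known algorithms were exponential or heuristic. Discrete-time methods now include tree search with pruning [6], mixed-integer programming [7] and optimized random schedules [8]. Greedy methods have guarantees for a log determinant objective [9], and guarantees for the squared error that depend on the system matrices [10]. When the state dimension is unbounded, design-time sensor selection has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [11]. Constant factors are known for the age of information [12], which corresponds to random walks observed by one exact sensor. We know of no earlier instance-independent ratio for the squared error with many targets and arbitrary complementary sensors.

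Our algorithm rounds a relaxation in the style of Whittle [13], in which every target plans separately and each sensor is shared only in expectation. Conflicts between plans cannot be resolved sensor by sensor, because two measurements may be useful only when taken together. We instead stretch time, an idea familiar from packet routing [14], and merge consecutive requests of a target into one team. A leverage-score argument shows that a team of any size competes for sensors as if it had only $d$ members.

## II. Overview of the Problem and Results

### A. Problem Formulation

There are $N$ sensors and $L$ targets. Let $\phi(x)=x^{r-1}/(r-1)!$ for $x>0$, and $\phi(x)=0$ otherwise. The position of target $l$ at time $u\ge0$ is

$$p_l(u)=\sum_{j=0}^{r-1}u^j\xi_{lj}+\int_0^u\phi(u-s)\,dW_l(s)\in\mathbb R^d. \tag{1}$$

Here $W_l$ is a Brownian motion with covariance $Q_l\succ0$ per unit time, and $\xi_{lj}$ is Gaussian with covariance $\Sigma_{lj}\succeq0$. Thus the $r$th derivative of the position is an unknown input, modeled as white noise. Means play no role and are set to zero. The initial states are *known* if every $\Sigma_{lj}$ is zero.

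If sensor $i$ is assigned to target $l$ at an integer step $t\ge1$, it returns $H_{il}p_l(t)$ plus Gaussian noise of covariance $R_{il}\succ0$. All measurement noises, Brownian motions and vectors $\xi_{lj}$ are independent. Define the information matrices

$$A_{il}=H_{il}^\top R_{il}^{-1}H_{il},\qquad A_l(S)=\sum_{i\in S}A_{il}.$$

These may be singular. In particular, $A_{il}=0$ means that sensor $i$ cannot see target $l$.

As an example, linearize the squared-range sensor of [1], located at $s_i$, about a nominal position $\hat p_l$. Then $H_{il}=(\hat p_l-s_i)^\top$. With unit noise, $A_l(S)$ is the relative-position part of the symmetric observability matrix in [1].

A *plan* for a target is a sequence $\sigma=(\sigma(1),\dots,\sigma(T))$ of sets of sensors. Let $P_l^\sigma(t)$ be the covariance of $p_l(t)$ given the measurements before step $t$. The cost of the plan is

$$J_{l,T}(\sigma)=\sum_{t=1}^T\operatorname{tr}P_l^\sigma(t).$$

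**Problem 1 (Minimum-Error Assignment).** Given rational data $A_{il},Q_l,\Sigma_{lj}$ and a horizon $T$, find plans $\sigma_1,\dots,\sigma_L$ to

$$\text{minimize}\quad\sum_{l=1}^LJ_{l,T}(\sigma_l)$$

such that $\sigma_1(t),\dots,\sigma_L(t)$ are disjoint for every $t$.

We call a feasible solution a *schedule* and denote the optimal value by OPT. Covariances do not depend on the measured values, so choosing assignments adaptively cannot improve on OPT [17].

Throughout, $C$ denotes a positive constant that depends only on $r$ and may change from line to line. We write $\|x\|_Q^2=x^\top Qx$, and $A^+$ for the pseudoinverse. Polynomial time means polynomial in $N$, $L$, $T$ and the bit length of the data, with degree depending on $d$ and $r$.

### B. Contributions

Our main result is the following.

**Theorem 1.** *For fixed $d$ and $r$, a randomized polynomial-time algorithm finds a schedule for Problem 1 of expected cost at most $Cd^{2r}\,\mathrm{OPT}$. If the initial states are known, the expected cost is at most $Cd^{2r-1}\,\mathrm{OPT}$.*

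The second theorem shows that the latter exponent is exact, and that a constant factor is unavoidable even in the plane.

**Theorem 2.** *Fix $r$, and consider Problem 1 with known initial states.*

1. *There is $c_r>0$ such that, for every sufficiently large fixed $d$, no randomized polynomial-time algorithm achieves expected ratio $c_rd^{2r-1}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for scalar measurements.*
2. *For every fixed $d$, there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

Section III bounds the effect of stretching and merging a single plan. Section IV proves Theorem 1, and Section V proves Theorem 2. Proofs not given in the text are in the appendix.

## III. Bounding the Tracking Error

Fix one target and a plan $\sigma$. We drop the index $l$ and write $A_t=A(\sigma(t))$ and $P(t)=P^\sigma(t)$. For an integer $a\ge1$ and a real $\theta\ge a$, let $P(\theta\mid a)$ be the covariance of $p(\theta)$ given the measurements before step $a$.

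For $g$ in the range of $A_t$, the measurements at step $t$ give a reading of $g^\top p(t)$ whose least possible noise variance is $g^\top A_t^+g$. The optimal estimator of $v^\top p(\theta)$ is linear, so it is a sum of such readings. By (1),

$$v^\top P(\theta\mid a)v=\min_{g_t\in\operatorname{range}A_t}\left[\sum_{j<r}\|\eta_j\|_{\Sigma_j}^2+\int_0^\theta\|z(s)\|_Q^2\,ds+\sum_{t<a}g_t^\top A_t^+g_t\right], \tag{2}$$

where

$$\eta_j=\theta^jv-\sum_{t<a}t^jg_t,\qquad z(s)=\phi(\theta-s)v-\sum_{t<a}\phi(t-s)g_t .$$

The input during $(t-1,t]$ is independent of all measurements before step $t$, and $P(1)=\operatorname{Cov}p(1)$. Hence, for $t,\theta\ge1$,

$$P(t)\succeq Q\int_0^1\phi^2,\qquad \operatorname{Cov}p(\theta)\preceq\theta^{2r-1}P(1). \tag{3}$$

The first lemma bounds the growth of the error while a target waits.

**Lemma 1.** *For $\theta\ge a$,*

$$P(\theta\mid a)\preceq C(1+\theta-a)^{2r-1}\sum_{j=0}^{\min(r,a)-1}P(a-j).$$

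We next stretch time by an integer factor $M$. The *slots* of an interval $B=\{b,\dots,b+K-1\}$ are the $MK$ integers in $[Mb,M(b+K))$. Another plan $\tilde\sigma$ *serves* $B$ if there are $r$ slots $u$ of $B$, pairwise at least $MK/(2r)$ apart, such that

$$A(\tilde\sigma(u))\succeq\tfrac12A_t\quad\text{for all }t\in B. \tag{4}$$

Thus $K$ consecutive requests are replaced by only $r$ joint measurements.

**Lemma 2.** *Fix $\sigma$, $v$, $a$ and $\theta\ge a$, with $M\theta$ an integer. Let $V=v^\top P(\theta\mid a)v$. There are $V_1,\dots,V_{a-1}\ge0$, depending only on $\sigma,v,a,\theta$, with sum at most $2V$ and the following property.*

*Suppose $\{1,\dots,a-1\}$ is partitioned into intervals, all served by $\tilde\sigma$. Let $K(t)$ be the size of the interval containing $t$. Then*

$$v^\top P^{\tilde\sigma}(M\theta)v\le CM^{2r-1}\Big(V+\sum_{t<a}K(t)^{2r-1}V_t\Big).$$

The numbers $V_t$ do not depend on the partition. For a random partition it therefore suffices to bound the moments of each $K(t)$, however these sizes are correlated.

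## IV. Assignment Algorithms

### A. Relaxed Assignment

**Problem 2 (Relaxed Assignment).** Given a horizon $U$, find a distribution of a random plan $\sigma_l$ for each target to

$$\text{minimize}\quad\sum_l\mathbb E\,J_{l,U}(\sigma_l)$$

subject to

$$\sum_l\Pr[i\in\sigma_l(t)]\le1\quad\text{for all }i\text{ and }t. \tag{5}$$

This is a linear program with one variable for each target and plan. Denote its value by $\mathrm{LP}(U)$. Every schedule is feasible, so $\mathrm{LP}(T)\le\mathrm{OPT}$.

**Theorem 3.** *For fixed $d$ and $r$, a feasible solution of Problem 2 with polynomial support and cost at most $4\,\mathrm{LP}(U)$ can be found in polynomial time.*

### B. Rounding the Relaxed Assignment

Set $M=40r^2d$ and $U=\lceil T/M\rceil$. Let $2^h$ be the least power of two that is at least $\max(U,L)$. Extend plans of length $U$ to length $2^h$ by empty sets. A *block* is the root interval $\{1,\dots,2^h\}$ or an interval obtained from it by repeated halving.

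For a plan $\sigma_l$ and a block $B$, define the merged team $S_l(B)=\bigcup_{t\in B}\sigma_l(t)$. The *weight* of a set $S$ of sensors for this team is

$$w_{l,B}(S)=\operatorname{tr}\big[A_l(S_l(B))^+\,A_l(S\cap S_l(B))\big].$$

This is a sum of leverage scores, as in spectral sparsification [20]. It is nonnegative, additive in $S$, and at most $d$.

The trace of a positive semidefinite matrix bounds its largest eigenvalue. So removing a set of weight at most $1/2$ from $S_l(B)$ leaves an information matrix that dominates $\frac12A_l(S_l(B))$. The remaining team then satisfies (4).

> **Algorithm 1: Merge and Assign**
>
> 1. Draw $\sigma_1,\dots,\sigma_L$ independently from a feasible solution of Problem 2. Give each target $l$ the partition $\mathcal P_l$ consisting of the root alone.
> 2. For $k=h-1,\dots,0$:
>    - For every block $B$ of size $2^k$, let $B_m$ be the member of the current $\mathcal P_m$ that contains $B$. For every $l$, compute
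>    $$\Lambda_l(B)=\sum_{m\ne l}w_{l,B}\big(S_m(B_m)\big).$$
>    Call $B$ *crowded for $l$* if $\Lambda_l(B)>10d|B|$.
>    - Then, for every $l$, split each member of $\mathcal P_l$ of size $2^{k+1}$ into halves, unless one of the halves is crowded for $l$.
> 3. Process the pairs $(l,B)$ with $B\in\mathcal P_l$ in nonincreasing order of $|B|$:
>    - Divide the slots of $B$ into $2r$ equal consecutive runs.
>    - In each odd-numbered run, pick a slot where the sensors already assigned have the least weight $w_{l,B}$.
>    - At that slot, assign all free sensors of $S_l(B)$ to $l$.
> 4. Return the resulting plans $\tilde\sigma_l$, restricted to steps $1,\dots,T$.

Only free sensors are assigned, so the output is a schedule. The running time is polynomial.

**Lemma 3.** *After Step 3, $\tilde\sigma_l$ serves every block of $\mathcal P_l$.*

*Proof.* Let $B\in\mathcal P_l$ have size $K$, and suppose first that $B$ is not the root. Since $B$ was created by a split, $\Lambda_l(B)\le10dK$.

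A pair $(m,B')$ processed earlier can occupy slots of $B$ only if $B'\supseteq B$. There is at most one such pair for each $m\ne l$. Partitions are only refined, so $B'\subseteq B_m$. The pair occupies $r$ slots, using only sensors of $S_m(B_m)$. Hence the weight of the assigned sensors, summed over the slots of $B$, is at most $r\Lambda_l(B)\le10rdK$. For the root the same bound holds because $L\le K$.

Each run has $MK/(2r)=20rdK$ slots. The chosen slot therefore has assigned weight at most $1/2$, which gives (4). Any two chosen slots are separated by a full run. ∎

It remains to show that long blocks are rare. The difficulty is that a long block of one target adds to the load of other targets. However, it affects only decisions about smaller blocks, and this permits an induction from the top down.

**Lemma 4.** *For every target $l$ and block $B$, the final partition satisfies*

$$\Pr[B\in\mathcal P_l\mid\sigma_l]\le8e^{-2|B|}.$$

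*Proof.* For $k<h$, let $\rho_k$ be the largest conditional probability that a block of size $2^k$ is crowded for a target $l$. The maximum is over the block, the target, every set $I\ni l$ of at most $k+1$ targets, and all values of their plans, on which we condition. We prove by downward induction that

$$\rho_k\le2e^{-4K},\qquad K=2^k. \tag{6}$$

Fix such a conditioning and a block $B$ of size $K$, with parent $B^+$. The function $w=w_{l,B}$ is now fixed. The plans outside $I$ remain independent, with their original distributions. By (5), every block $B'$ satisfies

$$\sum_{m\notin I}\mathbb E\,w(S_m(B'))\le\sum_iw(\{i\})\sum_{t\in B'}\sum_{m\notin I}\Pr[i\in\sigma_m(t)]\le d|B'|. \tag{7}$$

The targets in $I\setminus\{l\}$ contribute at most $dk\le dK$ to $\Lambda_l(B)$. For any other target $m$, either $B_m=B^+$, or $B_m$ is a larger block that $m$ did not split. Thus $\Lambda_l(B)\le dK+Y_1+Y_2$, where

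$$Y_1=\sum_{m\notin I}w(S_m(B^+)),$$

$$Y_2=\sum_{m\notin I}\ \sum_{B'\supsetneq B^+}w(S_m(B'))\,\mathbf 1[\text{a half of }B'\text{ is crowded for }m].$$

The variable $Y_1/d$ is a sum of independent variables in $[0,1]$, and its mean is at most $2K$ by (7). The exponential moment bound gives

$$\Pr[Y_1>8dK]\le e^{2(e-1)K-8K}\le e^{-4K}.$$

If $k=h-1$, then $Y_2=0$. Otherwise consider a term of $Y_2$ with $|B'|=2^{j+1}$, so that $j\ge k+1$. Condition on $\sigma_m$ as well. This fixes $w(S_m(B'))$, and at most $k+2\le j+1$ plans are now fixed. So the indicator has conditional mean at most $2\rho_j$. By (7) and the induction hypothesis,

$$\mathbb E\,Y_2\le4d\sum_{j>k}2^j\rho_j\le8dKe^{-4K}\sum_{n\ge2}ne^{-4(n-1)}\le dKe^{-4K}.$$

Markov's inequality gives $\Pr[Y_2>dK]\le e^{-4K}$. A crowded block requires $Y_1>8dK$ or $Y_2>dK$, which proves (6).

A block $B$ of size at least two belongs to the final $\mathcal P_l$ only if one of its halves is crowded for $l$. Given $\sigma_l$, this has probability at most $4e^{-2|B|}$. For $|B|=1$ the claim holds because $8e^{-2}>1$. ∎

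We can now bound the cost of rounding for each target separately.

**Theorem 4.** *For every feasible solution of Problem 2 and every target $l$, Algorithm 1 satisfies*

$$\mathbb E\big[J_{l,T}(\tilde\sigma_l)\mid\sigma_l\big]\le CM^{2r}J_{l,U}(\sigma_l).$$

*Proof.* Condition on $\sigma_l$ throughout. Write $P$ and $\tilde P$ for the covariances under $\sigma_l$ and $\tilde\sigma_l$. By (3), the steps $u<M$ contribute at most $M^{2r}\operatorname{tr}P(1)$.

Let $K(s)$ be the size of the block of $\mathcal P_l$ containing $s$. Lemma 4 gives $\mathbb E\,K(s)^{4r-2}\le C$. By Cauchy–Schwarz, for every block $B$ and every $s$,

$$\mathbb E\big[\mathbf 1[B\in\mathcal P_l]\,K(s)^{2r-1}\big]\le Ce^{-|B|}. \tag{8}$$

Now let $M\le u\le T$, and put $\theta=u/M$ and $t=\lfloor\theta\rfloor\le U$. For each $K\in\{1,2,4,\dots,2^h\}$, let $B_K$ be the block of size $K$ containing $t$, and let $a_K$ be its first element. Exactly one of these blocks belongs to $\mathcal P_l$.

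If $B_K\in\mathcal P_l$, then the earlier blocks of $\mathcal P_l$ partition $\{1,\dots,a_K-1\}$. They are all served before step $u$, by Lemma 3. On this event, apply Lemma 2 with $a=a_K$ to each coordinate vector $v$. Taking expectations with (8), and then using Lemma 1, we obtain

$$\begin{aligned}\mathbb E\operatorname{tr}\tilde P(u)&\le CM^{2r-1}\sum_Ke^{-K}\operatorname{tr}P(\theta\mid a_K)\\&\le CM^{2r-1}\sum_KK^{2r-1}e^{-K}\sum_{\substack{s\ge1\\ t-K-r<s\le t}}\operatorname{tr}P(s).\end{aligned}$$

Sum over $u$. For each $K$, a given $s\le U$ occurs at most $M(K+r)$ times. Since $\sum_K(K+r)K^{2r-1}e^{-K}\le C$, the theorem follows. ∎

### C. A Constant-Factor Approximation for Problem 1

*Proof of Theorem 1.* Solve Problem 2 with horizon $U$ by Theorem 3, and run Algorithm 1. By Theorem 4, the expected cost is at most $CM^{2r}\mathrm{LP}(U)$. Truncating plans shows that $\mathrm{LP}(U)\le\mathrm{LP}(T)\le\mathrm{OPT}$. This proves the first bound.

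Suppose the initial states are known. If $T<M$, then (3) gives $P(1)\preceq P(t)\preceq M^{2r-1}P(1)$ for every plan and every $t\le T$. So every schedule has ratio at most $M^{2r-1}$.

If $T\ge M$, then $U\le2T/M$, and the horizon contains at least $M/2$ disjoint windows $\{jU+1,\dots,(j+1)U\}$. Take any feasible solution of Problem 2 with horizon $T$. Revealing the position and its first $r-1$ derivatives at time $jU$ can only lower the error in the following window. It also turns that window into a copy of Problem 2 with horizon $U$ and known initial states. Hence $\mathrm{LP}(T)\ge(M/2)\,\mathrm{LP}(U)$, and the expected cost is at most $CM^{2r-1}\mathrm{OPT}$. ∎

## V. Hardness and Baseline Comparisons

### A. A Target That Needs All Its Sensors at Once

Let $d\ge2$. Consider a target with known initial state and $Q=\operatorname{diag}(1/d,\dots,1/d,1)$. It is seen by $d$ sensors, with information matrices $\delta^{-4}v_jv_j^\top$, where

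$$v_j=e_j\quad(j<d),\qquad v_d=e_1+\dots+e_{d-1}+\delta e_d.$$

The target gets a *fix* at a step if all $d$ sensors are assigned to it.

**Lemma 5.** *If $\delta>0$ is small enough in terms of $d$, $r$ and $T$, the following hold for every plan and every $t\le T$.*

1. *If fixes occur at all steps of a residue class modulo $\Pi$, then $\operatorname{tr}P(t)\le C\Pi^{2r-1}$.*
2. *If no fix occurs in $(t-\Delta,t)$, for an integer $1\le\Delta\le t$, then $\operatorname{tr}P(t)\ge\Delta^{2r-1}/C$.*

**Remark 1.** Two natural baselines have unbounded ratios already for $d=2$ and $r=1$. Let $L\ge2$ such targets share the same two sensors, with $T\ge2L^2$. Visiting the targets in turn gives average error $O(L)$ per target and step. Repeating one assignment gives $\Omega(T)$, whichever observability measure is used to select it. If each sensor picks a target uniformly and independently at each step, a given target gets a fix with probability $L^{-2}$, and the expected average error is $\Omega(L^2)$.

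### B. Hardness of Approximation

A *packing* is a family of pairwise disjoint sets. We use the set packing reduction of Lee, Svensson and Thiery [16], in a form where the yes instances can be almost covered by few packings.

**Lemma 6.** *Fix a prime $q\ge5$ and $\varepsilon>0$. There is a randomized polynomial-time reduction from an NP-hard problem to families of $n$ sets of size $4q$, such that with probability at least $0.8$:*

- *in the yes case, $q^2$ packings together contain all but $\varepsilon n$ of the sets;*
- *in the no case, every packing has at most $1200n/q^3$ sets.*

*Proof of Theorem 2, part 1.* Choose a prime $q\in[d/8,d/4]$. Put $\Delta=\lfloor q^3/2400\rfloor$, $T=2\Delta$ and $\varepsilon=T^{1-2r}$. Apply Lemma 6, and pad every set to size $d$ with private elements. Create a sensor for each element. For each set, create a target as in Lemma 5, seen exactly by the sensors of that set. The targets that get a fix at any one step form a packing.

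In the yes case, cycle through the $q^2$ packings. A covered target costs at most $Cq^{4r-2}$ per step by Lemma 5. Any other target costs at most $2T^{2r-1}$ per step by (3). So $\mathrm{OPT}\le CnTq^{4r-2}$.

In the no case, take any schedule and any $t>\Delta$. At most $1200n\Delta/q^3\le n/2$ targets get a fix in $(t-\Delta,t)$. By Lemma 5, $\mathrm{OPT}\ge nT\Delta^{2r-1}/C$.

For large $d$, these bounds differ by a factor of at least $d^{2r-1}/C$. The cost of a schedule is computable in polynomial time. By Markov's inequality and repetition, an algorithm whose expected ratio is a third of this factor would distinguish the two cases with bounded error. ∎

*Proof of Theorem 2, part 2.* We adapt the reduction of Lenstra, Shmoys and Tardos [22]. Consider three-dimensional matching with parts $X,Y,Z$ of size $n$, where every element lies in at least one and at most a constant number of triples. Petrank [21] showed that, for some $\varepsilon>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have size at most $(1-\varepsilon)n$.

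Take $T=2$. Create a target for each of the $L=O(n)$ triples, with $Q$ scaled so that $P(1)=I$. Each element of $Y\cup Z$ becomes a sensor with information matrix $I$ for the triples containing it. An element of $X$ lying in $m$ triples gives $m-1$ sensors with information matrix $2I$ for those triples. All other information matrices are zero.

If target $l$ receives information $a_lI$ at step 1, then $\sum_la_l\le2L$. Its cost is $d(\alpha+\beta/(1+a_l))$, where $\alpha,\beta>0$ depend only on $r$. For integers $a\ge0$,

$$\frac1{1+a}\ge\frac13-\frac{a-2}9+\frac{\mathbf 1[a\ne2]}{36}.$$

A perfect matching lets us make every $a_l$ equal to 2. Conversely, in any schedule, each element of $X$ has a triple that receives no sensor of information $2I$. Choose one such triple for each element. The chosen triples with $a_l=2$ form a matching. So in the no case at least $\varepsilon n$ targets have $a_l\ne2$. The optimum then exceeds the yes value $dL(\alpha+\beta/3)$ by at least $d\beta\varepsilon n/36$, which is a constant fraction of it. ∎

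## VI. Conclusion

For kinematic targets of fixed dimension and order, observed by time-invariant linear sensors, the total Kalman prediction error can be approximated within a constant factor in polynomial time. With known initial states and fixed $r$, the best ratio is $\Theta(d^{2r-1})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Several questions remain. For range sensors, the guarantee applies to a linearization held fixed over the horizon, and it does not cover a geometry that changes as the targets move. It concerns the predicted covariance, and we claim no multiplicative bound for the covariance immediately after an update. With uncertain initial states, a factor of $d$ separates our upper and lower bounds. Finally, the constants are not optimized, and Theorem 3 has a running time of high degree. Since Theorem 4 applies to every feasible solution of Problem 2, a faster solver for that problem could be substituted directly.

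## Appendix

### Proof for Lemma 1

Let $\lambda=1+\theta-a$. If $a<r$, then $\theta\le r\lambda$ and the sum includes $P(1)$, so the claim follows from (3).

Otherwise let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange polynomials for the nodes $a,a-1,\dots,a-r+1$. They satisfy $|\ell_j(\theta)|\le C\lambda^{r-1}$. Interpolation is exact for polynomials of degree less than $r$, so

$$p(\theta)-\sum_j\ell_j(\theta)p(a-j)=\int_{a-r+1}^\theta\Big[\phi(\theta-s)-\sum_j\ell_j(\theta)\phi(a-j-s)\Big]dW(s).$$

The integrand is at most $C\lambda^{r-1}$ in absolute value. So the integral has covariance at most $C\lambda^{2r-1}Q$, which is at most $C\lambda^{2r-1}P(a)$ by (3).

Estimate $p(\theta)$ by the interpolation formula, with each $p(a-j)$ replaced by its prediction from measurements before step $a-j$. The error is the integral plus $r$ scaled prediction errors. The covariance of a sum of $r+1$ vectors is at most $r+1$ times the sum of their covariances, which gives the claim. ∎

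### Proof for Lemma 2

Take minimizers $g_t$ in (2), and put

$$Z_t=\int_t^{t+1}\|z\|_Q^2,\qquad V_t=Z_{t-1}+Z_t+g_t^\top A_t^+g_t.$$

Then $\sum_{t<a}V_t\le2V$.

The process $s\mapsto p(Ms)$ has the form (1), with covariances $M^{2j}\Sigma_j$ and $M^{2r-1}Q$. The variance formula inside (2) also holds for noninteger measurement times. At the cost of a factor $M^{2r-1}$, we may therefore divide all times of $\tilde\sigma$ by $M$ and keep the original $\Sigma_j$ and $Q$. We construct an estimator in this rescaled time.

Consider an interval $B=\{b,\dots,b+K-1\}$ of the partition. It is served at rescaled times $\tau_1,\dots,\tau_r\in[b,b+K)$, with information matrices $\tilde A_1,\dots,\tilde A_r$. The times are at least $K/(2r)$ apart, so their Lagrange polynomials satisfy $|\ell_j|\le(2r)^{r-1}$ on $[b,b+K]$. Replace the coefficients $g_t$, $t\in B$, by

$$\tilde g_j=\sum_{t\in B}\ell_j(t)g_t\quad\text{at time }\tau_j.$$

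Do this for every interval, and let $\tilde z$ be the new kernel. For every polynomial $f$ of degree less than $r$,

$$\sum_jf(\tau_j)\tilde g_j=\sum_{t\in B}f(t)g_t. \tag{9}$$

We bound the three terms of (2).

*Initial state.* By (9), the vectors $\eta_j$ do not change.

*Measurement noise.* By (4), each $g_t$ with $t\in B$ lies in the range of $\tilde A_j$, and $g_t^\top\tilde A_j^+g_t\le2g_t^\top A_t^+g_t$. Cauchy–Schwarz gives

$$\sum_j\tilde g_j^\top\tilde A_j^+\tilde g_j\le CK\sum_{t\in B}g_t^\top A_t^+g_t. \tag{10}$$

*Target motion.* By (9), the replacement in $B$ changes the kernel only on $[b,b+K)$. Let $z_-$ and $z_+$ be the polynomials, of degree less than $r$, that agree with $z$ on $(b-1,b)$ and $(b+K-1,b+K)$, respectively. Using (9) again, for $s\in[b,b+K)$ we have

$$\tilde z(s)=z_+(s)-\sum_j\phi(\tau_j-s)\tilde g_j,\qquad z_+(s)-z_-(s)=\sum_j\frac{(\tau_j-s)^{r-1}}{(r-1)!}\,\tilde g_j.$$

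The polynomials $(\tau_j-s)^{r-1}$ form a basis of the polynomials of degree less than $r$. After mapping $[b,b+K]$ to $[0,1]$, the nodes range over a compact set of tuples with distinct entries. So each coefficient in this basis is a linear combination of $r$ values of the polynomial, with scalar multipliers bounded by $C$. It follows that

$$K^{r-1}\|\tilde g_j\|_Q\le C\sup_{[b,b+K]}\|z_+-z_-\|_Q.$$

Hence $\|\tilde z\|_Q\le C\sup_{[b,b+K]}(\|z_-\|_Q+\|z_+\|_Q)$ on $[b,b+K)$. Expanding $z_-$ and $z_+$ in orthonormal polynomials on their unit intervals gives

$$\sup_{[b,b+K]}\big(\|z_-\|_Q^2+\|z_+\|_Q^2\big)\le CK^{2r-2}(Z_{b-1}+Z_{b+K-1}).$$

Therefore

$$\int_b^{b+K}\|\tilde z\|_Q^2\le CK^{2r-1}(Z_{b-1}+Z_{b+K-1}). \tag{11}$$

The sum of (10) and (11) is at most $CK^{2r-1}\sum_{t\in B}V_t$. The initial-state term and the integral outside $[1,a)$ are unchanged, and total at most $V$. Summing over the intervals proves the lemma. ∎

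### Proof for Theorem 3

Given rational prices $\pi_{it}\ge0$, write $\pi(\sigma)=\sum_t\sum_{i\in\sigma(t)}\pi_{it}$. We first show how to find, for one target, a plan $\hat\sigma$ with

$$J_{l,U}(\hat\sigma)+\pi(\hat\sigma)\le\min_\sigma\big[2J_{l,U}(\sigma)+\pi(\sigma)\big]. \tag{12}$$

We prune a search tree of covariances, as in [6], and prove that only polynomially many survive.

*The dynamic program.* The state $x=(p,\dot p,\dots,p^{(r-1)})$ has dimension $D=rd$. It evolves by $x(t+1)=Fx(t)+\omega_t$, where $F=F_0\otimes I$ and $\operatorname{Cov}\omega_t=\Omega=\Omega_0\otimes Q$. The rational matrices $F_0$ and $\Omega_0\succ0$ depend only on $r$, and $F_0$ is unipotent. Write $p=Ex$ and $X_1=\operatorname{Cov}x(1)\succ0$.

Make the $NU$ decisions "use sensor $i$ at step $t$" in order of time. A partial plan has a label $(X,\nu)$, consisting of its current state covariance and its accumulated cost and price. The first label is $(X_1,\operatorname{tr}EX_1E^\top)$, and labels change as follows.

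- Using sensor $i$ replaces $X$ by $(X^{-1}+E^\top A_{il}E)^{-1}$ and adds $\pi_{it}$ to $\nu$.
- Passing to the next step replaces $X$ by $FXF^\top+\Omega$, and then adds $\operatorname{tr}EXE^\top$ to $\nu$.

Let $\beta=1+1/(2NU)$. After each decision, scan the labels in nondecreasing order of $\nu$. Discard $(X,\nu)$ if a label already kept has $X'\preceq\beta X$.

Both updates preserve the relation $X'\preceq\gamma X$ for $\gamma\ge1$, and $\beta^{NU}\le2$. By induction, every partial plan with $n$ decisions and covariance $X$ is matched by a kept label $(X',\nu')$ in the following sense: $X'\preceq\beta^nX$, and $\nu'$ is at most the price of the partial plan plus twice its cost. The best final label therefore satisfies (12).

*The number of labels.* Write $X\approx_\gamma Y$ if $\gamma^{-1}Y\preceq X\preceq\gamma Y$. Call a family of positive semidefinite $D\times D$ matrices *small* if each member is $\approx_\gamma$ to a matrix on some list, where $\gamma$ and the length of the list are polynomial in $N$ and $U$.

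Sums of polynomially many members of a small family form a small family. To see this, replace the $m$ summands by matrices from the list, and split each into at most $D$ terms $vv^\top$. Among these vectors choose a basis $b_1,b_2,\dots$ of their span with maximum volume. By Cramer's rule, each $v$ has coefficients in $[-1,1]$ in this basis, so $vv^\top\preceq D\sum_jb_jb_j^\top$. Thus the sum is $\approx_{mD^2}$ to a sum of at most $D$ matrices from the list, and there are polynomially many of those. (Normalizing by a few dominant vectors is also used for experimental design in fixed dimension [24].)

Now consider a partial plan during step $t$. Let $G_s$ be the sum of the matrices $E^\top A_{il}E$ used at step $s$, with $X_1^{-1}$ added when $s=1$. The possible $G_s$ form a small family. The information form of the Gaussian posterior gives

$$y^\top X^{-1}y=y^\top G_ty+\min_{x_1,\dots,x_{t-1}}\sum_{s<t}\big(x_s^\top G_sx_s+\|x_{s+1}-Fx_s\|_{\Omega^{-1}}^2\big),\qquad x_t=y.$$

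Substitute $x_s=F^{s-t}y+\epsilon_s$, with $\epsilon_t=0$. In the $\Omega^{-1}$ norm, $F^j$ has operator norm at most $C(1+|j|)^{r-1}$ for every integer $j$. Consequently $\sum_s\|\epsilon_{s+1}-F\epsilon_s\|_{\Omega^{-1}}^2$ and $\sum_s\|\epsilon_s\|_{\Omega^{-1}}^2$ agree up to a factor polynomial in $U$. With the second sum in place of the first, the minimization separates over $s$. Hence, for a polynomial $\gamma$,

$$X^{-1}\approx_\gamma G_t+\sum_{s<t}(F^{s-t})^\top\Phi(G_s)F^{s-t},$$

where $y^\top\Phi(G)y=\min_\epsilon\big(\|y+\epsilon\|_G^2+\|\epsilon\|_{\Omega^{-1}}^2\big)$. Both $\Phi$ and congruence preserve each relation $\approx_\gamma$. So the reachable matrices $X^{-1}$ form a small family.

Take a list and a factor $\gamma$ for this family. If $X^{-1}\approx_\gamma Y$, then $Y^{-1/2}X^{-1}Y^{-1/2}$ has eigenvalues in $[1/\gamma,\gamma]$. Place its entries in a grid of mesh $(\beta-1)/(D\gamma)$. Two covariances with the same $Y$ and the same cell are $\approx_\beta$, so at most one of them is kept. The number of kept labels is therefore polynomial.

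Each stored $X$ is a block of the inverse of a rational matrix of polynomial size, namely the joint information matrix of $x(1),\dots,x(t)$. So the bit lengths are polynomial as well.

*Solving the linear program.* We use the ellipsoid method [19] with approximate separation, as in [18]. The dual of Problem 2 is

$$\max\ \sum_l\alpha_l-\sum_{i,t}\pi_{it}\quad\text{subject to}\quad\pi\ge0,\quad\alpha_l\le J_{l,U}(\sigma)+\pi(\sigma)\ \text{ for all }l,\sigma.$$

For a guess $\zeta$, add the constraint that the objective is at least $\zeta$. At a query point, check this constraint and $\pi\ge0$, and then check the constraints of the $L$ plans given by (12). Return a violated constraint if there is one, and otherwise stop and accept.

By (12), an accepted point is feasible for the dual with doubled costs, so $\zeta\le2\,\mathrm{LP}(U)$. If no point is accepted, the polynomially many returned constraints are infeasible. By duality, Problem 2 restricted to the returned plans and the empty plans then has value less than $\zeta$.

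Start from $\zeta_0=\sum_l\operatorname{tr}P_l(1)$, and double the guess until no point is accepted. By (3), $\zeta_0\le\mathrm{LP}(U)\le U^{2r}\zeta_0$. So there are logarithmically many guesses, and the last is at most $4\,\mathrm{LP}(U)$. Solving the restricted program finishes the proof. ∎

### Proof for Lemma 5

A fix determines the position with mean squared error at most $(d-1)\delta^4+d\delta^2$, which is at most 1 for small $\delta$. Also $\operatorname{tr}Q\le2$.

For part 1, use (3) if $t\le r\Pi$. Otherwise extrapolate from the last $r$ fixes of the residue class before $t$. The Lagrange coefficients are bounded by $C$. As in Lemma 1, the remainder is a stochastic integral over an interval of length at most $r\Pi$, with integrand at most $C\Pi^{r-1}$ in absolute value. This gives the bound.

For part 2, we construct a trajectory that the measurements cannot see. Let $f:[0,t]\to\mathbb R^d$ have last coordinate

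$$f_d(s)=\max(s-t+\Delta,0)^r/r!$$

and, initially, zero in the other coordinates. Fix a smooth function $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)=1$. At each integer $s\in(t-\Delta,t)$ where sensor $d$ is used, some sensor $j<d$ is unused. Add $-\delta f_d(s)\chi(\cdot-s)e_j$ to $f$.

Then $A_sf(s)=0$ at every step $s<t$, and $f(u)=\int_0^u\phi(u-s)f^{(r)}(s)\,ds$. For small $\delta$,

$$\int_0^t\|f^{(r)}\|_{Q^{-1}}^2\le\Delta+Cd\delta^2\Delta^{2r+1}\le2\Delta.$$

Take the minimizer in (2) with $v=e_d$ and $\theta=a=t$. Since $g_s$ lies in the range of $A_s$, we have $g_s^\top f(s)=0$. By Cauchy–Schwarz,

$$\frac{\Delta^r}{r!}=e_d^\top f(t)-\sum_{s<t}g_s^\top f(s)=\int_0^tz^\top f^{(r)}\le\sqrt{2\Delta\;e_d^\top P(t)e_d}.$$

Squaring proves part 2. ∎

### Proof for Lemma 6

We use the following theorem of Chan [15]. Let $G$ be a finite abelian group and $k\ge3$. Let $\mathcal C$ be a proper subgroup of $G^k$ such that any two coordinates of a uniform element of $\mathcal C$ are independent and uniform. Consider systems of constraints $(x_1,\dots,x_k)-b\in\mathcal C$, where the variables are divided into $k$ parts and $x_j$ comes from part $j$. For every $\varepsilon'>0$, it is NP-hard to distinguish systems in which a $1-\varepsilon'$ fraction of the constraints can be satisfied from those in which at most a $|\mathcal C|/|G|^k+\varepsilon'$ fraction can.

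Take $G=\mathbb F_q$, $k=4$, $\varepsilon'=\min(\varepsilon/20,q^{-2})$, and

$$\mathcal C=\{(a+bj)_{j=1}^4:a,b\in\mathbb F_q\}.$$

*Reducing the degree.* This step follows [16], [23]. Let $n_0$ be the least multiple of 100 that is at least the number of variables. Replace a variable that occurs in a $\mu$ fraction of the constraints by $\lceil\mu n_0\rceil$ copies. There are at most $5n_0$ copies in total.

Sample $m=qn_0/100$ constraints independently, each using a uniformly random copy of each of its variables. A sample uses a given copy with probability at most $1/n_0$. Delete all samples containing a copy that occurs more than $q$ times. By Markov's inequality, each sample is deleted with probability at most $0.04$. So at least $m/2$ samples survive with probability at least $0.92$.

In the yes case, give every copy the value of its variable in a good assignment. With probability at least $0.9$, at most $10\varepsilon'm$ samples are violated. If at least $m/2$ survive, this is at most an $\varepsilon$ fraction of the survivors.

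In the no case, fix an assignment to the copies. Choosing a random copy of each variable turns it into a random assignment of the original system. So it satisfies a sample with probability at most $2/q^2$. It satisfies at least $6n_0$ samples with probability at most

$$\Big(\frac{2em}{6n_0q^2}\Big)^{6n_0}\le q^{-6n_0}.$$

There are at most $q^{5n_0}$ assignments. With probability at least $1-q^{-n_0}$, none satisfies more than $6n_0=600m/q$ samples.

*Building the sets.* We use the gadget of [16]. Give each copy its own plane $\mathbb F_q^2$, and label its surviving occurrences by distinct elements $o\in\mathbb F_q$. Represent value $a$ at occurrence $o$ by the line $\{(x,ax+o):x\in\mathbb F_q\}$. For every surviving constraint and each of its $q^2$ satisfying tuples, take the union of the four corresponding lines. This gives $n\ge q^2m/2$ sets of size $4q$.

Two distinct sets are disjoint exactly when their tuples agree on all shared copies. A packing therefore consists of distinct constraints satisfied by one assignment. In the no case it has at most $600m/q\le1200n/q^3$ sets.

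In the yes case, for each $\gamma\in\mathcal C$, add $\gamma_j$ to the value of every copy in part $j$. This preserves the set of satisfied constraints, and the resulting assignment defines a packing. As $\gamma$ varies, each satisfied constraint runs through all of its $q^2$ satisfying tuples. These $q^2$ packings thus contain all but $\varepsilon n$ of the sets. ∎
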